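# THE POSSIBLE LIMIT LAWS OF THE RECURSIVE KERNEL REGRESSION ESTIMATE UNDER POLYNOMIAL STRONG MIXING

Claude

*Autonomous unpublished manuscript*

Let $\{(X_t,Y_t)\}$ be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$ with bounded responses, a given smooth and nondegenerate marginal law, and uniformly bounded densities for the pairs $(X_1,X_{1+k})$. Suppose that its strong mixing coefficients are $O(k^{-\rho})$. Consider the recursive kernel regression estimate at finitely many points, with bandwidths $n^{-\theta}$, $1/(d+4)<\theta<1/d$, and with the usual normalization. All of its possible limit laws are determined, for every $\rho$ other than two explicit critical values $\rho_0\le\rho_1$. For $\rho<\rho_0$, they are exactly the convolutions of the classical normal limit with an arbitrary selfdecomposable law. For $\rho_0<\rho<\rho_1$, they are the centered normal laws whose covariance matrix is at least the classical one. For $\rho>\rho_1$, only the classical limit occurs. The same holds for the Nadaraya–Watson estimate, with infinitely divisible laws in place of selfdecomposable ones. In the examples, every pair of observations is within a factor $1\pm\varepsilon$ of being independent.

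*AMS 2020 subject classifications.* Primary 62G08, 62G20; secondary 60E07, 60F05.

*Key words and phrases.* Recursive kernel estimate, strong mixing, selfdecomposable law, convolution theorem, renewal process.

## 1. Introduction and statement of the problem

Let $Z_t=(X_t,Y_t)$, $t\ge1$, be a strictly stationary sequence with values in $\mathbb R^d\times\mathbb R$, and let $m(x)=E(Y_1\mid X_1=x)$. For a kernel $K$ and bandwidths $b_t$, the recursive estimate of $m(x)$ is

$$\hat m_n(x)=\sum_{t=1}^n b_t^{-d}\,Y_tK\Big(\frac{x-X_t}{b_t}\Big)\Big/\sum_{t=1}^n b_t^{-d}K\Big(\frac{x-X_t}{b_t}\Big),$$

with $0/0=0$. Replacing every $b_t$ by $b_n$ gives the Nadaraya–Watson estimate $m_n(x)$. Fix distinct points $x_1,\dots,x_N$, $N\ge1$, and set

$$\hat W_n=(nb_n^d)^{1/2}\big(\hat m_n(x_j)-m(x_j)\big)_{j\le N},\qquad W_n=(nb_n^d)^{1/2}\big(m_n(x_j)-m(x_j)\big)_{j\le N}.$$

Roussas and Tran (1992) proved that $\hat W_n$ has the same normal limit for strongly mixing observations as for independent ones. They assume bounds on the joint densities of pairs of observations, and a rate of mixing (their Assumption A.5). Two remarks accompany their result. Their Remark 2.2 notes that recursion multiplies the limiting covariance by a factor $\theta_d$, which is less than 1 for the usual bandwidths. Their Remark 3.1 reports a referee's suspicion that dependence is absent from the limit because the assumptions secretly make it very weak.

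These remarks lead to the problem studied here. *If the density assumptions are kept and the mixing rate is lowered, which laws can be the limit of $\hat W_n$, and what difference does recursion make?* We solve it for bounded responses, power bandwidths and polynomial mixing rates, except at two critical exponents. Below the first exponent, exactly two properties of the limit survive: it contains the classical normal law as a convolution factor, and it is selfdecomposable. The second property is due to the recursion, since for $W_n$ the other factor may be any infinitely divisible law.

Earlier work on kernel estimates under strong mixing gives sufficient conditions for the classical limit; see Robinson (1983), Masry (1986) and Bosq, Merlevède and Peligrad (1999). For density estimates, El Machkouri (2011) obtains it under $\sum k\alpha(k)<\infty$ and minimal bandwidth conditions. Amiri (2012) treats a family of recursive regression estimates containing $\hat m_n$, with $\alpha(k)=O(k^{-\rho})$ and $\rho$ exceeding 2. We therefore claim no novelty for the classical limit when $\rho>2$. Nonnormal limits are known for functions of long-memory Gaussian sequences, under a slower normalization [Csörgő and Mielniczuk (1995)].

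The closest probabilistic work is that of Bradley and Jurek (2014, 2016). They show that limits of normalized sums of nonstationary strongly mixing sequences are selfdecomposable, and we use their argument in Section 3.1. In their setting, independent summands with suitably chosen laws already produce every selfdecomposable limit. Here the data are stationary, and the marginal law, the kernel and the normalization are prescribed. Every departure from the classical limit must therefore be produced by dependence alone.

Our examples are built on renewal processes, which have supplied counterexamples to limit theorems under mixing since Davydov (1973); see also Doukhan, Massart and Rio (1994). To obtain a prescribed limit along the whole sequence, we insert rare bursts at every scale and shape them by means of the $L^2$ Tauberian theorem of Wiener (1932). This construction and the resulting classification are the main contributions.

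Section 2 contains the assumptions and three theorems, which are proved in Sections 3–5. Auxiliary computations are placed in the Appendix. Constants $C$ may change from line to line, $i=\sqrt{-1}$, and $u'$ is the transpose of $u$.

## 2. Assumptions and statement of main results

Let $F$ be the law of $Z_1$. Write $\alpha(k)$ and $\beta(k)$ for the coefficients of strong mixing and of absolute regularity of $\{Z_t\}$, so that $\alpha(k)\le\beta(k)$.

**ASSUMPTION B.1.**

(i) $Y_1$ is bounded.

(ii) $X_1$ has a bounded density $f$, and both $f$ and $mf$ have bounded continuous second-order partial derivatives.

(iii) For each $j$, $f(x_j)>0$, and $\sigma^2(x)=\operatorname{var}(Y_1\mid X_1=x)$ is continuous and positive at $x_j$.

**ASSUMPTION B.2.**

(i) $\{Z_t\}$ is strictly stationary and $\alpha(k)\to0$.

(ii) The pairs $(X_1,X_{1+k})$, $k\ge1$, have uniformly bounded densities.

**ASSUMPTION B.3.** $K$ is a bounded probability density with mean zero and finite second moments, and $\|x\|^dK(x)\to0$ as $\|x\|\to\infty$.

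**ASSUMPTION B.4.** $b_t=t^{-\theta}$, where $1/(d+4)<\theta<1/d$.

Set

$$a=d\theta,\qquad H=\frac{1+a}2,\qquad \theta_d=\frac1{1+a},\qquad \Sigma=\operatorname{diag}\Big(\frac{\sigma^2(x_j)}{f(x_j)}\Big)_{j\le N}\int K^2 .$$

The classical limits of $W_n$ and $\hat W_n$ are $N(0,\Sigma)$ and $N(0,\theta_d\Sigma)$. The critical exponents are

$$\rho_0=\min\Big\{\frac{1+a}{1-a},\ \frac{1-a}a\Big\},\qquad \rho_1=\min\Big\{2,\ \frac{1-a}a\Big\}.\tag{2.1}$$

Thus $\rho_0=\rho_1=(1-a)/a$ if $a\ge1/3$, and $\rho_0=(1+a)/(1-a)<2=\rho_1$ if $a<1/3$.

An infinitely divisible (i.d.) law has a characteristic function (ch.f.) of the form $e^{\psi}$, and $\psi$ is called its exponent. For its Lévy measure $M$, we shall sometimes require

$$\int_{\|z\|>1}\log\|z\|\,M(dz)<\infty.\tag{2.2}$$

A law with ch.f. $\phi$ is *selfdecomposable* if, for every $c\in(0,1)$, $\phi(u)=\phi(cu)\phi_c(u)$ for some ch.f. $\phi_c$. We use two known facts [Sato (1999), Theorems 15.10 and 17.5; see also Jurek and Vervaat (1983)]. First, whether an i.d. law is selfdecomposable depends only on its Lévy measure. Second, the selfdecomposable laws are exactly the i.d. laws with exponents

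$$u\mapsto\int_0^1\psi_0(ru)\,\frac{dr}r,\tag{2.3}$$

where $\psi_0$ is the exponent of an i.d. law satisfying (2.2).

The first theorem restricts the possible limits.

**THEOREM 2.1.** *Let Assumptions* B.1–B.4 *hold.*

(i) *Every subsequential limit law of $W_n$ or $\hat W_n$ is i.d. If the whole sequence $\hat W_n$ converges in law, its limit is selfdecomposable.*

(ii) *If $\alpha(k)=o((\log k)^{-2})$, then every subsequential limit law of $W_n$ has the form $N(0,\Sigma)*\nu$, and every one of $\hat W_n$ has the form $N(0,\theta_d\Sigma)*\nu$, with $\nu$ i.d.*

(iii) *Let $\alpha(k)=O(k^{-\rho})$. If $\rho>\rho_0$, all these limit laws are centered normal. If $\rho>\rho_1$, then $W_n\to_dN(0,\Sigma)$ and $\hat W_n\to_dN(0,\theta_d\Sigma)$.*

The second theorem supplies the examples.

**THEOREM 2.2.** *Let $F$, $K$ and $\theta$ satisfy Assumptions* B.1, B.3 *and* B.4, *and let $0<\varepsilon<1$. Let $\nu$ be an i.d. law on $\mathbb R^N$ with exponent $\psi$. Suppose that either*

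(a) *$0<\rho<\rho_0$, or*

(b) *$0<\rho<\rho_1$ and $\nu=N(0,A)$ for a nonnegative definite matrix $A$.*

*Then there is a strictly stationary sequence with marginal law $F$ such that $\beta(k)=O(k^{-\rho})$,*

$$(1-\varepsilon)\,F\otimes F\le\mathcal L(Z_1,Z_{1+k})\le(1+\varepsilon)\,F\otimes F\qquad\text{for all }k\ge1,\tag{2.4}$$

*and $W_n\to_dN(0,\Sigma)*\nu$. If $\nu$ satisfies* (2.2), *then also $\hat W_n\to_dN(0,\theta_d\Sigma)*\hat\nu$, where $\hat\nu$ has exponent*

$$\hat\psi(u)=2\theta_d\int_0^1\psi(ru)\,\frac{dr}r.\tag{2.5}$$

Together they give the classification.

**THEOREM 2.3.** *Fix $F$, $K$ and $\theta$ satisfying Assumptions* B.1, B.3 *and* B.4. *Let $\{Z_t\}$ range over the sequences with marginal law $F$ which satisfy Assumption* B.2 *and $\alpha(k)=O(k^{-\rho})$. The laws that occur as limits of the whole sequences $\hat W_n$ and $W_n$ are exactly the following.*

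| Mixing exponent | Limits of $\hat W_n$ | Limits of $W_n$ |
|---|---|---|
| $0<\rho<\rho_0$ | $N(0,\theta_d\Sigma)*\nu$, $\nu$ selfdecomposable | $N(0,\Sigma)*\nu$, $\nu$ i.d. |
| $\rho_0<\rho<\rho_1$ | $N(0,\theta_d\Sigma+A)$, $A\ge0$ | $N(0,\Sigma+A)$, $A\ge0$ |
| $\rho>\rho_1$ | $N(0,\theta_d\Sigma)$ | $N(0,\Sigma)$ |

We do not determine these sets at $\rho=\rho_0$ or $\rho=\rho_1$.

**REMARK 2.1.** Suppose that independent observations from $F$ satisfy Assumptions A.1–A.4 of Roussas and Tran (1992). By (2.4), so do the sequences of Theorem 2.2. This answers the referee's question. The density conditions do not remove the influence of dependence, even when they are strengthened to (2.4). Its removal requires the rate assumption A.5.

For $\alpha(k)\asymp k^{-\rho}$, the first three blocking conditions of their Assumption A.5(ii) can be met exactly when $\rho>(1+a)/(1-a)$. When $a\le1/3$, this is precisely the exponent at which nonnormal limits disappear. For instance, if $d=1$ and $\theta=1/4$, then $\rho_0=5/3$. All the laws in the first row then occur with summable mixing coefficients.

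**REMARK 2.2.** Formula (2.5) extends the variance factor $\theta_d$. It multiplies a symmetric stable exponent of index $p$ by $2\theta_d/p$, which equals $\theta_d$ for $p=2$ and exceeds 1 for $p\le1$. Thus, for $\rho<\rho_0$, both limits can have a Cauchy factor, with heavier tails for the recursive estimate, although the responses are bounded.

In the other direction, let $N=1$. Then every limit of the whole sequence $\hat W_n$ is unimodal, because selfdecomposable laws on the line are unimodal [Yamazato (1978)]. The limit of $W_n$ need not be unimodal: take for $\nu$ a Poisson law with a large span.

**REMARK 2.3.** Theorem 2.1(ii) is a lower bound. By the inequality of Anderson (1955), no limit law in it gives a symmetric convex set more probability than the classical limit does.

## 3. Proof of Theorem 2.1

The two estimates are treated together. For $1\le t\le n$ and $0<r\le1$, set $t^*=t$, $r^*=r$ in the recursive case, and $t^*=n$, $r^*=1$ in the nonrecursive case. Note that $2H-1=a$. Let $\xi_t(x,y)\in\mathbb R^N$ have coordinates

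$$\xi_{tj}(x,y)=\frac{y-m(x_j)}{f(x_j)}\,K\Big(\frac{x_j-x}{b_t}\Big),$$

and define

$$\zeta_t=t^{H-1}\Big(\xi_t-\int\xi_t\,dF\Big),\qquad V_n=\sum_{t=1}^n(t^*/n)^H\zeta_{t^*}(Z_t).\tag{3.1}$$

It is shown in Section A.1 that the $j$th coordinate of $\hat W_n$, or of $W_n$, equals

$$(1+o_P(1))\,(V_{nj}+o(1)).\tag{3.2}$$

It therefore suffices to study $V_n$.

Fix $u\in\mathbb R^N$, $u\neq0$. Let $e_{nt}=(t^*/n)^Hu'\zeta_{t^*}$ for $t\le n$, and $e_{nt}=0$ for $t>n$. Put

$$U_t=e_{nt}(Z_t),\quad S(I)=\sum_{t\in I}U_t,\quad T_n=u'V_n,\quad v(r)=(r^*)^a\,u'\Sigma u,\quad \tau^2=\int_0^1v(r)\,dr.$$

Thus $\tau^2$ is $\theta_du'\Sigma u$ or $u'\Sigma u$. The $U_t$ are centered, and (see Section A.1)

$$\begin{gathered}|U_t|\le Cn^{H-1},\qquad E|U_t|\le Cn^{-H},\qquad E|U_tU_l|\le Cn^{-2H}\quad(t\ne l),\\ \max_{t\le n}|nEU_t^2-v(t/n)|\to0.\end{gathered}\tag{3.3}$$

The constants are uniform for bounded $u$.

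We need three estimates. Let $\omega_1,\dots,\omega_J$ have modulus at most 1 and depend on successive blocks of observations at least $q$ apart. The inequality of Volkonskii and Rozanov (1959) states that

$$\Big|E\prod\omega_j-\prod E\omega_j\Big|\le16(J-1)\alpha(q).\tag{3.4}$$

It follows that, for *adjacent* intervals $I_1,\dots,I_J$, real $y$ and any integer $q\ge1$,

$$\Big|Ee^{iy\sum_jS(I_j)}-\prod_jEe^{iyS(I_j)}\Big|\le CJ\big(\alpha(q)+q|y|n^{-H}\big).\tag{3.5}$$

For $J=2$, delete the first $q$ terms of the second interval, or all of them if there are fewer, and use (3.3) and (3.4). Induction gives the general case.

Finally, telescoping gives $|e^{i\sum y_t}-1-\sum(e^{iy_t}-1)|\le\sum_{t<l}|y_ty_l|$ for real $y_t$. Hence, by (3.3),

$$Ee^{iyS(I)}=1-\frac{y^2}2\sum_{t\in I}EU_t^2+O\Big(\frac{y^2|I|}n\big(|y|n^{H-1}+|I|n^{-a}\big)\Big).\tag{3.6}$$

### 3.1. *Proof of part* (i)

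Suppose that $V_n$ converges along a subsequence to a law $\mu$ with ch.f. $\phi$. Choose a ball $B$ about 0 on which $|\phi|^2\ge1/2$. Let $\phi_I$ be the ch.f. of the part of the sum (3.1) indexed by $I$, and let $\Delta(I)$ be the average of $1-|\phi_I|^2$ over $B$. Adding one index to $I$ changes $\Delta(I)$ by $O(n^{-H})$.

Fix $\epsilon>0$. Divide $\{1,\dots,n\}$ into intervals from left to right, closing an interval as soon as $\Delta\ge\epsilon$. For large $n$, every interval has $\Delta\le2\epsilon$.

Let $J=\lfloor1/\epsilon\rfloor+1$, and suppose that $J$ intervals get closed. Apply (3.5), with $q=\lceil\log n\rceil$, to these intervals and the remainder. For large $n$ this gives $\prod_{j\le J}|\phi_{I_j}|^2\ge1/e$ on $B$. Then $\sum_{j\le J}(1-|\phi_{I_j}|^2)\le1$ on $B$, so $J\epsilon\le1$, a contradiction.

Thus there are at most $J$ intervals, and (3.5) shows that $\prod_j\phi_{I_j}\to\phi$. Now let $\epsilon\to0$ sufficiently slowly. Then $\mu$ is a limit of sums of independent vectors whose symmetrizations tend to 0 in probability, uniformly. After centering at coordinatewise medians, these vectors form a null array. Limits of shifted row sums of null arrays are i.d. [Sato (1999), Theorem 9.3], so $\mu$ is i.d.

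Suppose next that the whole sequence converges, in the recursive case. For $0<c<1$, put $n'=\lfloor c^{1/H}n\rfloor$. The first $n'$ terms of $V_n$ add up to $(n'/n)^HV_{n'}$. Since $\phi$ has no zeros, (3.5) gives $\phi_{(n',n]}(u)\to\phi(u)/\phi(cu)$. This limit is continuous and hence is a ch.f. So $\mu$ is selfdecomposable.

### 3.2. *Proof of part* (ii)

It suffices to show that, for every $u$,

$$\limsup|Ee^{iT_n}|\le e^{-\tau^2/2}.\tag{3.7}$$

Indeed, an i.d. law with ch.f. $\phi$ and Gaussian covariance $A_0$ satisfies $-2y^{-2}\log|\phi(yu)|\to u'A_0u$ as $y\to\infty$. So (3.7) forces $A_0\ge\theta_d\Sigma$, or $A_0\ge\Sigma$, for every limit law.

We pass from short blocks to long ones in geometric steps, as Ibragimov (1975) does for variances. Let $q=\lceil n^{a/2}\rceil$ and $\epsilon_n=\alpha(q)+qn^{-a}$, so that $\epsilon_n=o((\log n)^{-2})$. Choose integers $J\le(\log n)^2$ such that

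$$J/\log n\to\infty,\qquad J\epsilon_n\log n\to0.$$

Define $k$ by $4^k\le n^{1-a}J^{-1/2}<4^{k+1}$, and let $p=\lfloor n/(4^kJ)\rfloor$. Then

$$2^kn^{H-1}\to0,\qquad pn^{-a}\to0,\qquad 2^kn^{-H}\le n^{-a},\qquad 4^kp/n\sim1/J.$$

Let $I_1,\dots,I_J$ be the first $J$ consecutive intervals of length $4^kp$. Divide each into quarters, and repeat this $k$ times in all. For a resulting interval $I$ of length $4^lp$, $0\le l\le k$, put

$$D(I)=1-\big|E\exp\{i2^{k-l}S(I)\}\big|^2.$$

By (3.6), the intervals $I\subset I_j$ of length $p$ satisfy $D(I)=(v(j/J)+o(1))/J$, uniformly.

Every ch.f. satisfies $1-|\phi(2y)|^2\le4(1-|\phi(y)|^2)$. So, if the four quarters of $I$ all have $D\ge x\ge0$, then (3.5) gives

$$D(I)\ge1-(1-x/4)^4-C\epsilon_n\ge x-x^2-C\epsilon_n.$$

Start from the smallest value of $D$ on the intervals of length $p$ in $I_j$, which is $O(1/J)$. The total loss in $k\le\log n$ steps is $O((J^{-2}+\epsilon_n)\log n)=o(1/J)$. Therefore $D(I_j)\ge(v(j/J)-o(1))/J$, uniformly in $j$. A last application of (3.5), to the $I_j$ and the remainder, yields

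$$|Ee^{iT_n}|\le\prod_{j=1}^J(1-D(I_j))^{1/2}+CJ\epsilon_n\le e^{-\tau^2/2}+o(1).$$

### 3.3. *Proof of part* (iii)

Let $q=\lfloor n^\gamma\rfloor$, where $\gamma>1/(1+\rho)$ is specified below. Then $(n/q)\alpha(q)\to0$. Cut $\{1,\dots,n\}$ into cells of length $q$, the last possibly shorter. Fix $R\ge2$, and take as small blocks the cells in one residue class modulo $R$. The runs of remaining cells are the big blocks.

Write $T_n=S'+S''$, where $S'$ is the sum over the big blocks. By (3.4), the ch.f. of each of $S'$ and $S''$ changes by $o(1)$, uniformly, when its block sums are made independent.

*The case $a\ge1/3$.* Here $\rho>(1-a)/a$, so we may take $\gamma<a$. By (3.6),

$$S'\to_dN(0,(1-1/R)\tau^2),\qquad S''\to_dN(0,\tau^2/R).$$

Letting $R\to\infty$ gives $T_n\to_dN(0,\tau^2)$.

*The case $a<1/3$.* To prove normality of the limits, we may assume that $(1+a)/(1-a)<\rho<2$. We can then take $\gamma<1-H$ such that also $\gamma(\rho-1)>a$.

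By (3.3) and (3.4), $|\operatorname{cov}(U_t,U_{t+k})|\le Cn^{a-1}k^{-\rho}$. At most $n\min(1,k/q)$ pairs at lag $k$ lie in different cells. The absolute covariances of all pairs in different cells therefore add up to

$$O\Big(n^a\sum_k\min(1,k/q)k^{-\rho}\Big)=O(n^aq^{1-\rho})=o(1).$$

Let $\tau_n^2=\operatorname{var}T_n$, which is bounded away from 0 by (3.7). Choose the residue class with the smallest sum of cell variances. Then $\operatorname{var}S''\le\tau_n^2/R+o(1)$. Up to $o(1)$, the variances of the big-block sums add up to a number between $(1-1/R)\tau_n^2$ and $\tau_n^2$. Each big-block sum is bounded by $CRqn^{H-1}$, which tends to 0.

Lindeberg's theorem, followed by $R\to\infty$, gives $T_n/\tau_n\to_dN(0,1)$. Since $u$ is arbitrary, every subsequential limit of $V_n$ is centered normal. If $\rho>2$, then in addition

$$\Big|\tau_n^2-\sum_tEU_t^2\Big|\le C\sum_k\min(n^{-a},n^ak^{-\rho})\to0,$$

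so that $\tau_n^2\to\tau^2$. □

## 4. Proof of Theorem 2.2

Since $1-a<\rho_0\le\rho_1\le2$, we may increase $\rho$ and assume that $1-a<\rho<2$. In case (b) we may assume that $a<1/3$, since otherwise case (a) applies. Condition (2.2) is assumed whenever the recursive estimate is considered.

### 4.1. *Two approximation lemmas*

Let $\chi(y)=e^{iy}-1-iy$. The first lemma is a form of the usual compound Poisson approximation. It is proved in Section A.2.

**LEMMA 4.1.** *There are finite measures $M_k$ on $\mathbb R^N$, with bounded supports, and a finite nondecreasing function $\omega$, such that $\psi_k(u)=\int\chi(u'z)M_k(dz)$ converges to $\psi(u)$ locally uniformly and $|\psi_k(u)|\le\omega(\|u\|)$. Under* (2.2), *$\int_0^1\omega(r)\,dr/r<\infty$.*

Let $\mathcal D$ be the space of real continuous functions with compact support in $\mathbb R^d\setminus\{0\}$. For $\eta\in\mathcal D$, put

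$$\Gamma\eta(r)=r^{H-1}\int K(r^\theta x)\eta(x)\,dx,\qquad r>0.$$

A burst of shape $\eta$ and spatial scale $b_s$ will affect the normalized estimate with bandwidth $b_t$ in proportion to $\Gamma\eta(t/s)$. The next lemma lets us prescribe this effect approximately, whatever the kernel.

**LEMMA 4.2.** *$\Gamma\mathcal D$ is a dense subspace of $L^2(0,\infty)$.*

PROOF. Since $K$ and $\eta$ are bounded and integrable, $|\Gamma\eta(r)|\le C\min(r^{H-1},r^{-H})$. The map $g\mapsto e^{y/2}g(e^y)$ is an isometry of $L^2(0,\infty)$ onto $L^2(\mathbb R)$. It sends $\Gamma\eta$ to a continuous function bounded by $Ce^{-a|y|/2}$.

Choose $\eta$ with $\int K\eta\ne0$. This function is then nonzero, and its Fourier transform is analytic in a strip, so the transform vanishes only on a null set. By Plancherel's theorem, only 0 is orthogonal to all translates of the function; this is Wiener's $L^2$ theorem. Finally, $\Gamma\mathcal D$ is a linear space invariant under dilations, and dilations correspond to translations up to a constant factor. □

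### 4.2. *Construction of the sequence*

We shall choose $s_1<s_2<\cdots\to\infty$. For $s\ge s_1$, let $k=k(s)$ be given by $s_k\le s<s_{k+1}$.

In case (a), put $\kappa=0$ and $M^s=M_{k(s)}$. In case (b), write $A=\sum_{j\le N}\mathbf a_j\mathbf a_j'$, and put

$$\kappa=\frac{1-3a}2,\qquad M^s=s^{2\kappa}\sum_j\delta_{s^{-\kappa}\mathbf a_j},\qquad\omega(r)=Cr^2.$$

In both cases, $\psi^s(u)=\int\chi(u'z)M^s(dz)$ satisfies

$$\psi^s\to\psi\ \text{ locally uniformly as }s\to\infty,\qquad|\psi^s(u)|\le\omega(\|u\|).\tag{4.1}$$

There are also constants $L_k\ge1$, not depending on the choice of $s_1,s_2,\dots$, such that $M^s$ has mass at most $L_ks^{2\kappa}$ and is carried by $\{\|z\|\le L_ks^{-\kappa}\}$. By Lemma 4.2, choose $\eta_k\in\mathcal D$ with

$$L_k^3\int_0^\infty(\Gamma\eta_k-1_{[1,2)})^2\,dr\le2^{-k}.\tag{4.2}$$

In either case, the hypothesis on $\rho$ allows us to choose $\lambda$ with

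$$\max(a,\,1-H-\kappa)<\lambda<\frac{1-2\kappa}{1+\rho}.\tag{4.3}$$

Take disjoint balls $O_j$ about the points $x_j$, such that $P(X_1\in\bigcup O_j)\le1/2$ and both functions

$$d_j^\pm(x)=f(x)\,E[(Y_1-m(x_j))^\pm\mid X_1=x]$$

are bounded away from 0 on $O_j$. This is possible because their sum is at least $f(x)\sigma^2(x)/C$, while their difference tends to 0 as $x\to x_j$. Define the bounded functions

$$h_j^\pm(x,y)=\frac{f(x_j)}{d_j^\pm(x)}\,1\{x\in O_j,\ \pm(y-m(x_j))>0\}.$$

Let $\varphi\le2$ be the multiple of $1\{x\notin\bigcup O_j\}$ with $\int\varphi\,dF=1$.

Choose $s_k$ so large that, for $s\ge s_k$, the numbers $L_k$, $\|\eta_k\|_1$ and $\|\eta_k\|_\infty$ are at most $\log s$, and $\eta_k((x_j-x)/b_s)=0$ for $x\notin O_j$. Here $b_s=s^{-\theta}$.

A *burst type* is a pair $c=(s,z)$ with $s\ge s_1$ and $z$ in the support of $M^s$. Define

$$\begin{gathered}\Lambda(dc)=s^{-2}\,ds\,M^s(dz),\qquad\ell_c=\lceil s^\lambda\rceil,\\ q_c(x,y)=s^H\sum_{j=1}^N\sum_\pm\Big[z_j\,\eta_k\Big(\frac{x_j-x}{b_s}\Big)\Big]^\pm h_j^\pm(x,y),\qquad g_c=\frac{q_c}{\ell_c}+\Big(1-\frac{\int q_c\,dF}{\ell_c}\Big)\varphi.\end{gathered}\tag{4.4}$$

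We have $\|q_c\|_\infty\le Cs^{H-\kappa}\log^2s$ and $\int q_c\,dF\le Cs^{1-H-\kappa}\log^2s$. By (4.3), every $g_c$ is thus a probability density with respect to $F$, provided that $s_1$ is large. Moreover,

$$\delta:=\int\big(\ell_c^{1+\rho}+\ell_c\|g_c\|_\infty^2\big)\,d\Lambda\le C\int_{s_1}^\infty\big(s^{\lambda(1+\rho)+2\kappa-2}+s^{a-\lambda-1}\big)\log^5s\,ds.\tag{4.5}$$

By (4.3), $\delta$ is as small as we please when $s_1$ is large. We take $\delta\le1/3$.

Add one *ordinary type* $o$, which restores the marginal law. Put

$$G=\int\ell_cg_c\,d\Lambda,\qquad\pi_o=1-\int\ell_c\,d\Lambda,\qquad\ell_o=1,\qquad g_o=(1-G)/\pi_o.$$

Since $\|g_c\|_\infty\ge1$, we have $0\le G\le\delta$, so $g_o$ is also a density with respect to $F$. Let $\bar\Lambda$ be $\Lambda$ together with an atom of mass $\pi_o$ at $o$. Its total mass $\pi$ lies in $[1-\delta,1]$, and

$$\int\ell_c\,d\bar\Lambda=1,\qquad\int\ell_cg_c\,d\bar\Lambda\equiv1.$$

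Now divide the integers into cycles by a stationary renewal process. New cycles have independent types with law $\bar\Lambda/\pi$, and a cycle of type $c$ has length $\ell_c$. Given the cycles and their types, let the $Z_t$ be independent, with law $g_c\,dF$ throughout a cycle of type $c$. The type covering a given time has law $\ell_c\bar\Lambda(dc)$. Hence $\{Z_t\}$ is strictly stationary with marginal law $F$.

Let $I_t$ be the indicator that a cycle starts at time $t$. It is shown in Section A.3 that

$$\text{the sequence }\{(Z_t,I_t)\}\text{ has }\beta(k)=O(k^{-\rho}).\tag{4.6}$$

To verify (2.4), let $c$ and $c'$ be the types covering the times $1$ and $1+k$. The density of $(Z_1,Z_{1+k})$ with respect to $F\otimes F$ is $E(g_c\otimes g_{c'})$. The event that both times lie in one cycle contributes at most $\delta$.

Given a cycle covering time 1 and ending before $1+k$, the law of $c'$ is at most $\ell_{c'}\bar\Lambda(dc')/\pi$, since a cycle of type $c'$ covering $1+k$ has at most $\ell_{c'}$ possible starting times. So different cycles contribute at most $1/\pi$. On the other hand, both types are ordinary with probability at least $1-2\delta$. The density therefore lies between $(1-2\delta)(1-\delta)^2$ and $\delta+(1-\delta)^{-1}$.

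This proves (2.4) for small $\delta$. In particular, Assumption B.2 holds, and (3.2) and (3.3) are available.

### 4.3. *Identification of the limit*

Attach to each time $t\ge1$ a candidate cycle, consisting of a type and its observations. Let the candidates be independent of one another and of the cycle covering time 0. Use the candidate at $t$ when $I_t=1$. Then $I_t$ is determined by the cycle covering 0 and the candidates before $t$.

Let $B_t$ be the sum of the $e_{nl}$ over the observations of the candidate at $t$, and put $D_t=B_t-EB_t$. Then

$$T_n=R_n+\sum_{t=1}^nI_t\,EB_t+\sum_{t=1}^nI_tD_t,\tag{4.7}$$

where $R_n$ is the contribution of the cycle covering 0.

By (3.3), $\int|e_{nl}|g_c\,dF\le Cn^{-H}\|g_c\|_\infty$. Together with (4.5), this gives $|EB_t|\le Cn^{-H}$. Since $\min(\ell,n)\le\ell^{\rho/2}n^{1-\rho/2}$, it also gives

$$E|R_n|\le Cn^{-H}\int\ell_c\min(\ell_c,n)\|g_c\|_\infty\,d\Lambda\le Cn^{(1-a-\rho)/2}\to0.$$

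Both $T_n$ and the last sum in (4.7) are centered, so the middle sum has mean $-ER_n$. By (4.6), its variance is at most $Cn^{-a}\sum_{k\le n}k^{-\rho}$, which tends to 0. Thus only the last sum matters.

Set

$$w_t=Ee^{iD_t}-1,\qquad\Psi(u)=\psi(u)-\tfrac12u'\Sigma u,\qquad Q(r)=\Psi((r^*)^Hu)/r^*.$$

The function $Q$ is continuous on $(0,1]$. Early times are controlled by

$$\lim_{\epsilon\to0}\limsup_n\sum_{t\le\epsilon n}\omega\big((t^*/n)^H\|u\|\big)/t^*=0.\tag{4.8}$$

This is clear when $t^*=n$. When $t^*=t$, the sum is at most $2\int_0^{2\epsilon}\omega(r^H\|u\|)\,dr/r$, which tends to 0 with $\epsilon$. The main computation, carried out in Section A.4, is

$$\sum_{t=1}^n\big|\pi w_t-n^{-1}Q(t/n)\big|\to0.\tag{4.9}$$

By (4.1), (4.8) and (4.9), $\sum|w_t|$ is bounded and $\max|w_t|\to0$. The sequence $\{I_t\}$ is ergodic with mean $\pi$. The ergodic theorem on $t>\epsilon n$, followed by $\epsilon\to0$, therefore gives $\sum I_tw_t\to\int_0^1Q$ in probability. It follows that $P_n=\prod_{t\le n}(1+I_tw_t)$ is bounded away from 0 for large $n$ and tends in probability to $\exp\int_0^1Q$.

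We finish with the conditioning argument described by Jakubowski (1986). Successive conditioning on the candidates gives $E[P_n^{-1}\exp(i\sum I_tD_t)]=1$. Hence, by bounded convergence,

$$Ee^{iT_n}\to\exp\int_0^1Q(r)\,dr.$$

In the nonrecursive case the integral is $\Psi(u)$. In the recursive case it is

$$\frac1H\int_0^1\Psi(ru)\,\frac{dr}r=\hat\psi(u)-\tfrac12\theta_d\,u'\Sigma u.$$

The construction does not depend on $u$, so (3.2) completes the proof. □

## 5. Proof of Theorem 2.3

Every polynomial rate satisfies the hypothesis of Theorem 2.1(ii). The factor $\nu$ obtained there has the same Lévy measure as the limit itself. For $\hat W_n$ it is therefore selfdecomposable, by Theorem 2.1(i). Together with Theorem 2.1(iii), this shows that every limit is among those listed.

Conversely, for $W_n$ the first two rows are attained by Theorem 2.2. For $\hat W_n$ and $\rho<\rho_0$, write the exponent of the desired selfdecomposable factor in the form (2.3), and apply Theorem 2.2(a) with $\psi=\psi_0/(2\theta_d)$. For the second row, apply Theorem 2.2(b) with $\nu=N(0,A/\theta_d)$. Independent observations attain the third row. □

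## APPENDIX

### A.1. Proof of relations (3.2) and (3.3)

Let $K_{tj}(x)=K((x_j-x)/b_t)$. This function is bounded and has integral $t^{-a}$. By Assumption B.3, it is $O(t^{-a})$ outside any fixed neighborhood of $x_j$. Also,

$$|\zeta_{tj}(x,y)|\le Ct^{H-1}\big(K_{tj}(x)+t^{-a}\big).\tag{A.1.1}$$

The three inequalities in (3.3) follow, because $f$ and the pair densities are bounded.

Next, $t\int\zeta_t\zeta_t'\,dF=t^a\operatorname{cov}\xi_t(Z_1)\to\Sigma$. For the diagonal entries, this follows by a change of variables and dominated convergence. The off-diagonal entries are $O(t^{-a})$, since at every $x$ one of the two kernel factors is $O(t^{-a})$. Now

$$nEU_t^2=(t^*/n)^a\,t^*\int(u'\zeta_{t^*})^2\,dF,$$

and the last assertion of (3.3) follows.

Put $f_n=n^{-1}\sum_t(t^*)^aK_{t^*j}(X_t)$. When $f_n>0$, the $j$th normalized error equals

$$\frac{f(x_j)}{f_n}\Big(V_{nj}+n^{-H}\sum_{t=1}^n(t^*)^a\int\xi_{t^*j}\,dF\Big).$$

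Taylor's formula, applied to $mf-m(x_j)f$, gives $t^a\int\xi_{tj}\,dF=O(b_t^2)$. The second term in parentheses is thus $O(n^{-H}\sum_{t\le n}t^{-2\theta})$, which tends to 0 because $\theta>1/(d+4)$.

It remains to show that $f_n\to f(x_j)$ in probability. Its mean tends to $f(x_j)$. Group its terms into blocks of length $p=\lceil n^a\rceil$, and write $f_n=(p/n)\sum_lA_l$, where $A_l\ge0$ is a block sum divided by $p$. By Assumption B.2(ii), $EA_l^2\le C(n^a/p+1)\le C$. Truncating the $A_l$ at $L$ therefore changes $f_n$ by at most $C/L$ in $L^1$. The truncated sum has variance at most $CL^2(p/n+\alpha(p))$. Let $n\to\infty$ and then $L\to\infty$. □

### A.2. Proof of Lemma 4.1

Write the Lévy–Khintchine formula as

$$\psi(u)=iu'z_0-\tfrac12\sum_j(u'\mathbf a_j)^2+\int\big(e^{iu'z}-1-iu'z\,1\{\|z\|\le1\}\big)M(dz).$$

Let $\mu_k=z_0+\int_{1<\|z\|\le k}z\,M(dz)$ and $\epsilon_k=1/(k+\|\mu_k\|)$. Put

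$$M_k=k^2\sum_j\delta_{\mathbf a_j/k}+M\big|_{\{1/k<\|z\|\le k\}}+\epsilon_k\,\delta_{-\mu_k/\epsilon_k}.$$

Then

$$\begin{aligned}\psi_k(u)={}&iu'z_0+k^2\sum_j\chi(u'\mathbf a_j/k)+\int_{1/k<\|z\|\le k}\big(e^{iu'z}-1-iu'z\,1\{\|z\|\le1\}\big)M(dz)\\&+\epsilon_k\big(e^{-iu'\mu_k/\epsilon_k}-1\big).\end{aligned}$$

The last term has modulus at most $\min(2\epsilon_k,\|u\|\|\mu_k\|)\le(2\|u\|)^{1/2}$. Hence $\psi_k\to\psi$ locally uniformly, and we may take

$$\omega(r)=C(r^{1/2}+r^2)+\int_{\|z\|>1}\min(2,r\|z\|)\,M(dz).$$

For $\|z\|>1$ we have $\int_0^1\min(2,r\|z\|)\,dr/r\le2+2\log\|z\|$, which gives the last assertion. □

### A.3. Proof of relation (4.6)

We use the Banach algebra method of renewal theory. The norm $\|x\|_\rho=\sum_{k\ge0}(1+k)^\rho|x_k|$ is submultiplicative under convolution, whose unit is $\mathbf e=(1,0,0,\dots)$. Let $r_k$ be the probability that a new cycle has length greater than $k$. By (4.5), $\|r-\mathbf e\|_\rho\le\delta/\pi\le1/2$.

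Given that a cycle starts at 0, let $u_k$ be the probability that one starts at $k$, with $u_k=0$ for $k<0$. The age at time $k$, that is, the time since the last start, has law $\mathsf P_k(j)=u_{k-j}r_j$. These probabilities add up to 1. Hence the sequence $\dot u_k=u_k-u_{k-1}$ satisfies $\dot u*r=\mathbf e$, and the Neumann series gives $\|\dot u\|_\rho\le2$.

Since $\|\mathsf P_k-\mathsf P_{k-1}\|_1\le(|\dot u|*r)_k$, we obtain $\sum_{k\ge1}(1+k)^\rho\|\mathsf P_k-\mathsf P_{k-1}\|_1\le3$. Consequently,

$$\|\mathsf P_l-\mathsf P_k\|_1\le3k^{-\rho},\qquad l\ge k\ge1.\tag{A.3.1}$$

In the stationary process, let $T$ be the first positive time at which a cycle starts. It is at most the length of the cycle covering 0, so $P(T>k/2)=O(k^{-\rho})$ by (4.5).

Condition on $T$ and on $(Z_t,I_t)_{t\le0}$. If $T\le k/2$, the conditional law of $(Z_t,I_t)_{t\ge k}$ is the image of $\mathsf P_{k-T}$ under a fixed Markov kernel. By (A.3.1), this conditional law is within $O(k^{-\rho})$ of a nonrandom law in total variation, outside an event of probability $O(k^{-\rho})$. This proves (4.6). □

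### A.4. Proof of relation (4.9)

Let $E_c$ denote expectation given that the candidate has type $c$. Since $ED_t=0$,

$$\pi w_t=\int\chi(e_{nt}-EB_t)(1-G)\,dF+\int E_c\,\chi(D_t)\,\Lambda(dc).\tag{A.4.1}$$

The first term will give the normal factor, and the second will give $\nu$.

**LEMMA A.4.1.** $\sum_{t\le n}\int e_{nt}^2\,G\,dF\to0$.

PROOF. Let $O(\epsilon)$ be the union of the balls of radius $\epsilon$ about the $x_j$. Each burst density $g_c$ vanishes for $x\in O(\epsilon)$ once $\epsilon$ is small enough, because $\eta_k$ vanishes near 0. By (4.5) and dominated convergence, $\sup_{x\in O(\epsilon),\,y}G\to0$ as $\epsilon\to0$.

Outside $O(\epsilon)$, (A.1.1) gives $|e_{nt}|\le C_\epsilon n^{-H}$. By (3.3), the sum is therefore at most $C\sup_{x\in O(\epsilon),\,y}G+C_\epsilon^2n^{-a}$. □

Now use $|\chi(y)+y^2/2|\le|y|^3$, the bound $|EB_t|\le Cn^{-H}$, (3.3) and Lemma A.4.1. They give

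$$\sum_{t=1}^n\Big|\int\chi(e_{nt}-EB_t)(1-G)\,dF+\frac{v(t/n)}{2n}\Big|\to0.\tag{A.4.2}$$

For a burst type $c=(s,z)$, define

$$p_t=(t^*/n)^H\,1\{s\le t^*<2s\}\quad(t\le n),\qquad p_t=0\quad(t>n),\qquad J_t=p_t\,u'z.$$

**LEMMA A.4.2.** $\sum_{t\le n}\int E_c(D_t-J_t)^2\,\Lambda(dc)\to0$.

PROOF. The definition of $h_j^\pm$ gives

$$\int_{x\in O_j}\xi_{tj}\,q_c\,dF=s^Hz_j\int K\Big(\frac{x_j-x}{b_t}\Big)\eta_k\Big(\frac{x_j-x}{b_s}\Big)dx=t^{1-H}z_j\,\Gamma\eta_k(t/s).$$

For $x\in O_j$ we have $g_c=q_c/\ell_c$. For $x\notin O_j$ we have $\xi_{tj}=O(t^{-a})$, and also $\int\xi_{tj}\,dF=O(t^{-a})$. As $g_c\,dF$ is a probability measure, it follows that, uniformly in $c$ and $l\le n$,

$$\int e_{nl}\,g_c\,dF=\ell_c^{-1}\tilde p_l\,u'z+O(n^{-H}),\qquad\tilde p_l=(l^*/n)^H\,\Gamma\eta_k(l^*/s).$$

Put $\tilde p_l=0$ for $l>n$. With the sums below taken over $t\le l<t+\ell_c$,

$$D_t-J_t=(B_t-E_cB_t)+\frac{u'z}{\ell_c}\sum_l(\tilde p_l-p_l)+\frac{u'z}{\ell_c}\sum_l(p_l-p_t)+O\big(\min(\ell_c,n)\,n^{-H}\big),$$

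where the last term includes $-EB_t$. We square each of the four terms, apply $E_c$, sum over $t$ and integrate with respect to $\Lambda$.

*First term.* The observations in a cycle are conditionally independent, and each $l$ occurs for at most $\ell_c$ values of $t$. The contribution is at most $\sum_l\int e_{nl}^2G\,dF$, which tends to 0 by Lemma A.4.1.

*Second term.* Use Jensen's inequality, the bound $\int\|z\|^2M^s(dz)\le L_k^3$, and the substitution $r=l^*/s$. Since $(l^*/n)^{2H}/l^*\le1/n$, the contribution is at most $Cn^{-1}\sum_{l\le n}\epsilon(l^*)$, where

$$\epsilon(t)=\sum_kL_k^3\int_{t/s_{k+1}}^{t/s_k}(\Gamma\eta_k-1_{[1,2)})^2\,dr.$$

The $k$th summand tends to 0 as $t\to\infty$, and it is at most $2^{-k}$ by (4.2). So $\epsilon(t)$ is bounded and tends to 0, and the contribution tends to 0.

*Third term.* The sequence $p_t$ vanishes identically if $s>n$. Otherwise it is nonnegative, unimodal and bounded by $(2s/n)^H$. Hence $\sum_t(p_{t+j}-p_t)^2\le2j(2s/n)^{2H}$. By Jensen's inequality, the contribution is at most

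$$C\int_{s_1}^ns^{\lambda}(s/n)^{2H}s^{-2}\log^3s\,ds\le Cn^{\lambda-1}\log^3n\to0.$$

*Fourth term.* By (4.5), the contribution is at most $Cn^{-a}\int\min(\ell_c,n)^2\,d\Lambda\le Cn^{-a+(1-\rho)^+}$. This tends to 0 because $\rho>1-a$. □

We have $\min(y^2,4)\le C\int_0^1(1-\cos ry)\,dr$ and $\int_{t/2}^ts^{-2}\,ds=1/t$. Therefore (4.1) and (4.8) give

$$\sum_{t\le n}\int\min(J_t^2,4)\,d\Lambda\le C\sum_{t\le n}\omega\big((t^*/n)^H\|u\|\big)/t^*\le C.$$

Also, $|\chi(y+h)-\chi(y)|\le|h|(\min(|y|,2)+|h|)$. By Lemma A.4.2 and the Cauchy–Schwarz inequality, we may thus replace $\chi(D_t)$ by $\chi(J_t)$ in (A.4.1), with a total absolute error of $o(1)$.

Finally, with the convention $\psi^s=0$ for $s<s_1$,

$$\int\chi(J_t)\,d\Lambda=\int_{t^*/2}^{t^*}\psi^s\big((t^*/n)^Hu\big)\,s^{-2}\,ds.$$

Use the convergence in (4.1) for $t>\epsilon n$, and use (4.8) for $t\le\epsilon n$. This gives

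$$\sum_{t=1}^n\Big|\int\chi(J_t)\,d\Lambda-\psi\big((t^*/n)^Hu\big)/t^*\Big|\to0.\tag{A.4.3}$$

Since $n^{-1}Q(t/n)=\psi((t^*/n)^Hu)/t^*-v(t/n)/(2n)$, relations (A.4.1)–(A.4.3) prove (4.9). □
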